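\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Typicality Graphs:\\A Counting Proof for Nearly Complete Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The typicality graph of a distribution $P_{XY}$ on two finite alphabets
joins a typical $X$-sequence to a typical $Y$-sequence when the pair is
jointly typical. Under the usual convention on the typicality constants,
it has nearly complete subgraphs of rates $R_X,R_Y\ge 0$ exactly when
$R_X\le H(X|U)$ and $R_Y\le H(Y|U)$ for some Markov chain $X-U-Y$. We give
a counting proof of this known theorem. The converse samples a complete
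bipartite subgraph and reads its sequences column by column. It uses
neither wringing nor the chain rule, and it allows arbitrarily slow
convergence to the rates.
\end{abstract}

\section{Introduction}

Joint typicality is a relation between two sets of sequences, and so it
defines a bipartite graph. For a pair of finite-valued random variables
$(X,Y)$,\footnote{All alphabets, including those of auxiliary random
variables, are finite. Bold letters denote sequences, $p\times q$ is the
product of the distributions $p$ and $q$, and logarithms are to base $2$.}
this graph has about $2^{nH(X)}$ vertices on the left and $2^{nH(Y)}$ on
the right. A subgraph is nearly complete if each of its vertices is
adjacent to a fraction $2^{-o(n)}$ of its opposite side. Subgraphs of such
density occur in the study of multiple-access channels, because a
polynomially small fraction of the pairs from any two codebooks must share
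a joint type.

Nazari, Krithivasan, Pradhan, Anastasopoulos and Venkataramanan
\cite[Proposition 3]{nazari} determined how large the two sides of a nearly
complete subgraph can be. The answer is given by the entropies $H(X|U)$ and
$H(Y|U)$ of the Markov chains $X-U-Y$. Their converse combines Ahlswede's
wringing lemma \cite{ahlswede} with Augustin's strong converse, and it
assumes that the error $\delta_n$ in the exponents is $o(1/\log n)$. Han and
Kobayashi \cite{han} had earlier studied subgraphs whose edge density tends
to one; see the account in \cite{yu}.

The simplest earlier route that we know is through the work of Yu,
Anantharam and Chen \cite[Theorem 1]{yu}, who found the exponent of the
maximal subgraph density in the graph of a single joint type. They take a
uniformly random edge $(X^n,Y^n)$ and a random time $J$. They then expand
$H(X^n)$, $H(Y^n)$ and $H(X^n,Y^n)$ by the chain rule and compare the
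expansions by means of the auxiliary variable $(J,X^{J-1},Y^{J-1})$. On the
dominant joint type of a nearly complete subgraph, this produces an
approximate Markov chain, and compactness gives the converse for every
$\delta_n\to0$. We therefore do not claim the removal of the assumption on
$\delta_n$ as a new result.

Our contribution is a more elementary proof. The converse in \cite{yu} is
already short, and the saving over it lies in the tools required:
\begin{itemize}
\item The entropy of a random sequence never appears, so there is nothing
to single-letterize. Our converse uses entropy only as a continuous
function that bounds a multinomial coefficient. The direct part needs these
two properties in any case.
\item The auxiliary variable is just a column index, and the Markov chain
is exact at every block length. There is no residual dependence to estimate
or remove.
\item One counting inequality gives both rate bounds. It treats all edges
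together, whatever their joint types.
\end{itemize}

The proof combines two classical devices. The first is the count of
complete bipartite subgraphs by convexity, due to K\H{o}v\'ari, S\'os and
Tur\'an \cite{kst}; see also Sidorenko \cite{sidorenko}. The second is
Plotkin's count of a code matrix by columns \cite{plotkin}, which was
applied to joint types in \cite{wang} and to pairs of codebooks in
\cite{zhang}. Our observation is that a nearly complete graph has so many
complete subgraphs that the columns of one of them must account for both
rates. For the direct part we use the conditional type classes of
\cite{nazari}.

Section II lists the two textbook facts that we use, and Section III
defines the graphs. The theorem is stated and proved in Section IV.

\section{Preliminaries}

The \emph{type} of a sequence $\bz\in\mathcal{Z}^n$ is its empirical
distribution $P_{\bz}$. Joint types such as $P_{\bx,\by}$ are defined by
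regarding a tuple of sequences as one sequence over the product alphabet.

\begin{defi}
For a distribution $P$ on $\mathcal{Z}$, the typical set $T^n_\delta(P)$
consists of the sequences $\bz\in\mathcal{Z}^n$ such that
$|P_{\bz}(a)-P(a)|\le\delta$ for all $a$, and $P_{\bz}(a)=0$ whenever
$P(a)=0$.
\end{defi}

\textbf{Fact 1} \cite[Lemmas 2.2, 2.3 and 2.5]{ck}:
(a) The sequences in $\mathcal{Z}^m$ have at most $(m+1)^{|\mathcal{Z}|}$
different types, and at most $2^{mH(p)}$ of these sequences have a given
type $p$.

(b) Let $Q$ be a joint type of length $n$ on
$\mathcal{V}\times\mathcal{Z}$, and let $\bv\in\mathcal{V}^n$ have type
$Q_V$. Then
\[
(n+1)^{-|\mathcal{V}||\mathcal{Z}|}\,2^{nH_Q(Z|V)}
\le |\{\bz: P_{\bv,\bz}=Q\}| \le 2^{nH_Q(Z|V)}.
\]

The second fact is a standard consequence of Carath\'eodory's theorem.

\textbf{Fact 2} \cite[Theorem 17.2]{rockafellar}:
The convex hull of a compact subset of $\mathbb{R}^d$ is compact.

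Let $\mathcal{K}$ be the convex hull of the vectors
\begin{equation}\label{eq:gen}
\bigl(p\times q,\ H(p),\ H(q)\bigr),
\end{equation}
where $p$ and $q$ range over the distributions on $\mathcal{X}$ and
$\mathcal{Y}$. Since entropy is continuous, $\mathcal{K}$ is compact by
Fact 2. A Markov chain $X-U-Y$ is the same thing as a finite mixture of
product distributions, with $U$ naming the component. Thus
\begin{equation}\label{eq:K}
(P_{XY},h_X,h_Y)\in\mathcal{K}
\iff
\begin{array}{l}
h_X=H(X|U)\text{ and }h_Y=H(Y|U)\\
\text{for some }P_{U|XY}\text{ with }X-U-Y.
\end{array}
\end{equation}

\section{Typicality graphs}

Fix a distribution $P_{XY}$ on $\mathcal{X}\times\mathcal{Y}$. Fix also
positive sequences $\varepsilon_{1n},\varepsilon_{2n},\lambda_n$ that obey
the delta convention of \cite{ck}: each tends to $0$, and each tends to
$\infty$ when multiplied by $\sqrt n$.

\begin{defi}
The typicality graph $G_n$ is the bipartite graph with left vertex set
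$T^n_{\varepsilon_{1n}}(P_X)$ and right vertex set
$T^n_{\varepsilon_{2n}}(P_Y)$, in which $\bx$ and $\by$ are adjacent when
$(\bx,\by)\in T^n_{\lambda_n}(P_{XY})$.
\end{defi}

\textbf{Remark}. A typical set may be empty for small $n$. Conditions on
sequences of subgraphs are therefore understood to hold for all
sufficiently large $n$.

\section{Nearly complete subgraphs of typicality graphs}

\begin{defi}\label{def:nc}
Let $\Gamma_n$ be a subgraph of $G_n$ with left and right vertex sets $A_n$
and $B_n$. The subgraphs $\Gamma_n$ are \emph{nearly complete of rates}
$(R_X,R_Y)$ if the following hold for some sequence $\delta_n\to0$.
\begin{enumerate}
\item $\bigl|\frac1n\log|A_n|-R_X\bigr|\le\delta_n$ and
$\bigl|\frac1n\log|B_n|-R_Y\bigr|\le\delta_n$.
\item Every vertex of $A_n$ has at least $2^{n(R_Y-\delta_n)}$ neighbors in
$\Gamma_n$.
\item Every vertex of $B_n$ has at least $2^{n(R_X-\delta_n)}$ neighbors in
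$\Gamma_n$.
\end{enumerate}
\end{defi}

The next statement is \cite[Proposition 3]{nazari}, without the hypothesis
$\delta_n\log n\to0$ in its second part.

\begin{prop}
Let $G_n$ be the typicality graphs of Section III, and let $R_X,R_Y\ge0$.
Consider the condition
\begin{equation}\label{eq:region}
R_X\le H(X|U),\quad R_Y\le H(Y|U)
\quad\text{for some $P_{U|XY}$ with } X-U-Y.
\end{equation}
\begin{enumerate}
\item If \eqref{eq:region} holds, then the graphs $G_n$ contain nearly
complete subgraphs of rates $(R_X,R_Y)$.
\item If the graphs $G_n$ contain nearly complete subgraphs of rates
$(R_X,R_Y)$, then \eqref{eq:region} holds.
\end{enumerate}
\end{prop}

\subsection{The direct part}

\begin{IEEEproof}[Proof of part 1]
Writing $p$ in \eqref{eq:gen} as a mixture of point masses shows that
$(p\times q,0,H(q))\in\mathcal{K}$. By convexity, a point of $\mathcal{K}$
therefore stays in $\mathcal{K}$ when its first entropy coordinate is
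lowered to any nonnegative value. The same is true of the second. By
\eqref{eq:K}, we may assume that $R_X=H(X|U)$ and $R_Y=H(Y|U)$.

Round each number $nP_{UXY}(u,a,b)$ to its floor or ceiling, keeping the
sum equal to $n$. Dividing by $n$ gives a joint type $Q$ that is entrywise
within $1/n$ of $P_{UXY}$ and vanishes wherever $P_{UXY}$ does. Fix $\bu$
of type $Q_U$, and define $\Gamma_n$ by
\[
A_n=\{\bx:P_{\bu,\bx}=Q_{UX}\},\qquad
B_n=\{\by:P_{\bu,\by}=Q_{UY}\},
\]
with an edge between $\bx$ and $\by$ when $P_{\bu,\bx,\by}=Q$. The
marginals of $Q$ are within $O(1/n)$ of those of $P_{UXY}$ and use no
letter of probability zero. By the delta convention, $\Gamma_n$ is a
subgraph of $G_n$ for large $n$.

By Fact 1(b) and the continuity of entropy, $|A_n|$, $|B_n|$, the left
degrees and the right degrees have exponents
\[
H(X|U),\quad H(Y|U),\quad H(Y|U,X),\quad H(X|U,Y),
\]
respectively, up to an error $o(1)$ that does not depend on the vertex.
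Since $X-U-Y$, these exponents are $R_X,R_Y,R_Y,R_X$, as
Definition~\ref{def:nc} requires.
\end{IEEEproof}

\subsection{The converse}

\begin{IEEEproof}[Proof of part 2]
We may assume that $\delta_n>0$. Put
\[
m=\lceil\delta_n^{-1/2}\rceil,\qquad \rho=2^{-2n\delta_n},\qquad
s=|\mathcal{X}|+|\mathcal{Y}|.
\]
By Definition~\ref{def:nc}, each vertex of $A_n$ is adjacent to at least a
fraction $\rho$ of $B_n$.

\textbf{Sampling the rows}. Draw $\bx_1,\dots,\bx_m$ from $A_n$ and
$\by_1,\dots,\by_m$ from $B_n$, uniformly and independently, with
repetitions allowed. Call the sample \emph{complete} if all $m^2$ pairs
$(\bx_i,\by_j)$ are edges of $\Gamma_n$. Let $F$ be the fraction of $A_n$
adjacent to all of $\by_1,\dots,\by_m$. Each vertex of $A_n$ has this
property with probability at least $\rho^m$, so $\mathbb{E}F\ge\rho^m$. By
convexity,
\begin{equation}\label{eq:complete}
\Pr(\text{complete})=\mathbb{E}[F^m]\ge(\mathbb{E}F)^m\ge\rho^{m^2}.
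\end{equation}

\textbf{Counting by columns}. Write the $\bx_i$ as the rows of one
$m\times n$ matrix and the $\by_j$ as the rows of another. Let $p_t$ and
$q_t$ be the types of their $t$th columns. By Fact 1(a), the list
$(p_t,q_t)_{t=1}^n$ has at most $(m+1)^{sn}$ possible values. Fix the value
that is most frequent among complete samples. Again by Fact 1(a), at most
$\prod_t2^{mH(p_t)}$ of the $|A_n|^m$ equally likely first matrices have
column types $p_1,\dots,p_n$. Hence
\begin{equation}\label{eq:count}
\frac{\rho^{m^2}}{(m+1)^{sn}}
\le\Pr(\text{complete, with this list})
\le\frac{2^{m\sum_tH(p_t)}}{|A_n|^m}.
\end{equation}
The same bound holds with $q_t$ and $B_n$ in place of $p_t$ and $A_n$.
Taking logarithms and dividing by $mn$, we get
\begin{equation}\label{eq:rates}
\frac1n\sum_{t=1}^nH(p_t)\ge R_X-\eta_n,\qquad
\frac1n\sum_{t=1}^nH(q_t)\ge R_Y-\eta_n,
\end{equation}
where $\eta_n=(2m+1)\delta_n+\frac{s}{m}\log(m+1)\to0$.

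Now take any complete sample with this list, and count in two ways the
triples $(i,j,t)$ for which $\bx_i$ has the letter $a$ and $\by_j$ has the
letter $b$ in position $t$. This gives
\begin{equation}\label{eq:double}
\frac1n\sum_{t=1}^np_t(a)q_t(b)
=\frac1{m^2}\sum_{i,j=1}^mP_{\bx_i,\by_j}(a,b).
\end{equation}
Every pair $(\bx_i,\by_j)$ is an edge, so the right side is within
$\lambda_n$ of $P_{XY}(a,b)$.

\textbf{Taking the limit}. For each large $n$, the vector
\[
\frac1n\sum_{t=1}^n\bigl(p_t\times q_t,\ H(p_t),\ H(q_t)\bigr)
\]
belongs to the compact set $\mathcal{K}$, so these vectors have a limit
point in $\mathcal{K}$. By \eqref{eq:rates} and \eqref{eq:double}, it has
the form $(P_{XY},h_X,h_Y)$ with $h_X\ge R_X$ and $h_Y\ge R_Y$. By
\eqref{eq:K}, this is \eqref{eq:region}.
\end{IEEEproof}

\textbf{Remark}. The degree conditions enter the converse only through
$\mathbb{E}F\ge\rho^m$. By convexity, this also holds if $\Gamma_n$ merely
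has at least $\rho|A_n||B_n|$ edges. Part 2 thus remains true when the two
degree conditions are replaced by edge density $2^{-o(n)}$. The argument
does need a subexponential density, because of the exponent $m^2$ in
\eqref{eq:complete}. It does not recover the results of \cite{yu} on
exponentially sparse subgraphs.

\end{document}
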